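# Factors without a Loss Function: Minimax Rates in Polynomial Time for the Mode and Other Functionals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mean, quantile and modal factor models all assume that one functional of the cell distributions forms a low-rank matrix. We study this model for a general bounded functional, with a fixed number of factors and independent but arbitrarily heterogeneous cells. Let $L$ be the smaller panel dimension. On a convex dominated class of distributions there is a dichotomy. If some level set of the functional is not convex, no estimator is uniformly consistent. Otherwise the common component can be estimated at rate $L^{-1/\kappa}$ exactly when the functional can be estimated at rate $n^{-1/\kappa}$ from $n$ i.i.d. observations. Our main result is that this rate is then attained in polynomial time, with no logarithmic loss and no condition on factor strength, by an algorithm that takes a family of one-observation tests as input. The error is root mean square when $\kappa>2$, and $\ell_p$ with $p<\kappa/2$ otherwise. For the modal factor model the tests are explicit. We attain the rate $L^{-2/7}$ in polynomial time, prove that it is minimax, and extend it to errors satisfying a spectral weak-dependence condition.

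## 1 Introduction

A factor model describes an $N\times T$ panel by requiring one feature of each observation's distribution to have low rank across series and periods. The classical feature is the mean (Chamberlain and Rothschild, 1983; Bai and Ng, 2002). Chen, Dolado and Gonzalo (2021) replaced it by a quantile, and Sun and Tu (2024) by the mode.

The last step differs from the earlier ones. Means and quantiles minimize an expected convex loss, whereas over rich classes of densities the mode minimizes no expected loss at all (Heinrich, 2014). Sun and Tu therefore use a kernel objective with a shrinking bandwidth. Its global maximizer has error $O_p(L^{-2/7})$, where $L=\min\{N,T\}$, but their algorithm is only guaranteed to reach a local solution. Their model raises two questions. If a loss function is not what makes factor analysis possible, what does? And does learning the factors and the loadings together cost anything, in accuracy or in computation?

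We answer both questions for a fixed number of factors and independent cells. There are three contributions.

First, we give one polynomial-time algorithm for every bounded functional whose distinct values are separated in Hellinger distance, even after mixing. If values at distance $\eta$ are separated by squared distance of order $\eta^\kappa$, the error is $O(L^{-1/\kappa})$. This holds in root mean square if $\kappa>2$, and in $\ell_p$ for $p<\kappa/2$ if $\kappa\le2$. The algorithm accesses the functional only through tests based on a single observation. It needs no loss function, starting value, moment condition or lower bound on factor strength.

Second, we show that on convex classes the result is complete. Either a level set is not convex and uniformly consistent estimation is impossible, or the panel admits the same power rates as an i.i.d. sample of size $L$. Thus, for these errors and given the tests, no such functional has a gap between its statistical and its polynomial-time rate.

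Third, we apply the method under the density conditions of Sun and Tu. The rate $L^{-2/7}$ is minimax and, to our knowledge for the first time, is attained in polynomial time. It survives weak dependence in both directions of the panel. When $N\asymp T$, it is also the order of the weakest detectable modal factor.

Several lines of work are related. For quantiles, Liu (2026) proves optimal rates under weak dependence for a global minimizer, and Belloni et al. (2023) use a convex program that relies on the check loss. Convex level sets are necessary for a functional to minimize an expected loss (Osband, 1985; Gneiting, 2011), and they also govern multicalibration (Noarov and Roth, 2023). Our impossibility proof uses the same mixing idea. Tests between convex sets go back to Le Cam (1973); see also Birgé (2006). The one-sample theory of the Hellinger modulus is due to Donoho and Liu (1991); see also Juditsky and Nemirovski (2020).

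The algorithm borrows the lifting of values to labels (Pock et al., 2010), the use of Grothendieck's inequality for block models (Guédon and Vershynin, 2016; Moitra, Perry and Wein, 2016), and column selection (Chierichetti et al., 2017). Its main new ingredient, Lemma A.2, handles cells whose information content is unknown and very unequal. Cheng and Ge (2018) meet a related difficulty in noiseless matrix completion, where the sampling pattern is observed and can be reweighted.

Section 2 presents the model and the estimator, Section 3 states the results, and Section 4 concludes. All proofs are in the Appendix.

*Notations.* Let $U=\max\{N,T\}$, so that $NT=LU$. For $N\times T$ matrices,
$$\langle A,W\rangle=\frac1{NT}\sum_{i,t}A_{it}W_{it},\qquad \|A\|_p=\Big(\frac1{NT}\sum_{i,t}|A_{it}|^p\Big)^{1/p}.$$
The spectral norm divided by $\sqrt{NT}$ is $\|A\|_{\rm op}$, so $\|A\|_{\rm op}\le\|A\|_2$. The entrywise product is $\circ$, matrix inequalities are entrywise, and $\mathbf 1$ is the matrix of ones. A set $S$ of cells is identified with its 0–1 matrix, and $|S|=\langle S,\mathbf 1\rangle$. An array is *$q$-block* if it is constant on the blocks formed by at most $q$ groups of rows and $q$ groups of columns. Distributions are identified with their densities, and $H^2(P,Q)=\int(\sqrt P-\sqrt Q)^2$.

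## 2 The model and estimation

### 2.1 The functional factor model

Let $\mathcal P$ be a class of densities with respect to a $\sigma$-finite measure, and let $\Gamma:\mathcal P\to[-1,1]$. We observe $X_{it}\sim P_{it}\in\mathcal P$, where
$$\Gamma(P_{it})=\boldsymbol\lambda_{0i}'\mathbf f_{0t},\qquad i\le N,\ t\le T. \tag{2.1}$$
Factors and loadings are fixed parameters. The common component $\mathbf C_0=(\Gamma(P_{it}))$ has rank $r_0\le r$, where $r$ is known and fixed. As in Sun and Tu (2024), the $P_{it}$ may otherwise vary freely. Write
$$\mathcal P(c,\eta)=\{P\in\mathcal P:|\Gamma(P)-c|\le\eta\}.$$

**Example 2.1.** Besides the smooth mode of Section 3.3, Theorem 3.1 covers the following functionals with the stated exponent $\kappa$. Here $\theta$ and all other constants are positive.

- (a) The mean, with $E|X|^\theta$ bounded and $1<\theta\le2$: $\kappa=\theta/(\theta-1)$.
- (b) The $\tau$-quantile, when the distribution function has $F(\Gamma+u)-\tau\ge b_0u^\theta$ and $\tau-F(\Gamma-u)\ge b_0u^\theta$ for $0<u\le1$: $\kappa=2\theta$.
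- (c) The mode, when $P\le\bar g$ and $\underline g\min\{|u|^\theta,1\}\le P(\Gamma)-P(\Gamma+u)\le\bar g|u|^\theta$: $\kappa=1+2\theta$.
- (d) The upper endpoint of the support, when $P(X>\Gamma-u)\ge b_0u^\theta$ for $0<u\le1$: $\kappa=\theta$.

### 2.2 Estimating the common component

The algorithm takes constants $\kappa>0$, $b\in(0,1]$, $K\in\mathbb N$ and a family of tests. For $0<\eta\le1/K$ and $|c-c'|>K\eta$, the test $\phi=\phi_{c,c',\eta}$ satisfies $|\phi|\le1/2$ and, with $\rho=b\eta^\kappa/32$,
$$E_P\phi\ge\rho+E_P\phi^2\ \text{ on }\mathcal P(c,\eta),\qquad -E_P\phi\ge\rho+E_P\phi^2\ \text{ on }\mathcal P(c',\eta). \tag{2.2}$$

Call $p$ *admissible* if $p=2<\kappa$, or if $\kappa\le2$ and $0<p<\kappa/2$. Fix an admissible $p$. The tuning constants are an integer $1/\alpha\ge2K$ and a number $D\ge1/\alpha$. Put
$$m=2r/\alpha,\qquad q_s=(s+2)(8m+1)^{2r},\qquad \delta_j=2^jDL^{-1/\kappa}.$$
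Let $\bar j$ be the least $j\ge0$ with $\delta_j\ge1$.

**The lifting algorithm.**

**Step 1.** Assign each cell independently to at most one of the sets $B_1,\dots,B_{\bar j}$, choosing $B_j$ with probability $\pi_j=1/\{j(j+1)\}$. Set $G=0$. Perform Steps 2–5 for $j=\bar j,\dots,1$, and let $\hat{\mathbf C}$ be the final $G$.

**Step 2.** Let $\eta_s=2^s\alpha\delta_j$, and let $\bar s$ be the largest $s\ge0$ with $\eta_s\le1/K$. Take each $0\le s\le\bar s$ and each ordered pair $k,l\in\{-m,\dots,m\}$ with $|k-l|>K$. In every cell of $B_j$, apply to $X_{it}$ the test with
$$c=G_{it}+k\eta_s,\qquad c'=G_{it}+l\eta_s,\qquad\eta=\eta_s.$$
From these values build the *filter* $\mathcal Z_s^{kl}$, a convex set of matrices constructed in Appendix A.1 with $q=q_s$.

**Step 3.** For each $s$, maximize $\sum_k\sum_{i,t}Z^k_{it}$ to within $1/4$, subject to $Z^k\ge0$, $\sum_kZ^k\le\mathbf 1$ and $Z^k\in\bigcap_l\mathcal Z_s^{kl}$. Leave a cell unlabelled if $\sum_kZ^k_{it}<1/2$. Otherwise give it a label $k$ maximizing $Z^k_{it}$, and the interval $G_{it}+k\eta_s\pm(K+1)\eta_s$.

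**Step 4.** Give every cell the interval $[-1,1]$ at scale $\bar s+1$. For each cell, find the least $s$ such that its intervals at scales $s,\dots,\bar s+1$ all exist and share a point. Let $\tilde{\mathbf C}_{it}$ be the midpoint of their intersection.

**Step 5.** If $p=2$, replace $G$ by the rank-$r$ principal components fit to $\tilde{\mathbf C}$. If $p<1$, replace it by a minimizer of $\|\tilde{\mathbf C}-G\|_p$ among matrices whose columns lie in the span of at most $r$ columns of $\tilde{\mathbf C}$.

**Remark 2.1.** (i) The residual $\mathbf C_0-G$ has rank at most $2r$, so after rounding it is a block matrix on most cells. The matrix $Z^k$ is a relaxed indicator of the cells where the residual is near $k\eta_s$. Each stage halves the error.

(ii) Condition (2.2) gives no useful upper bound on the variance of a test. A test may be decisive in some cells and nearly silent in others, and the noise of the former can swamp the signal of the latter. The filter first uses the strong cells. It then locates a set of smaller variance that holds nearly everything still undecided, and repeats on that set with fresh observations.

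### 2.3 Selecting the number of factors

For $\kappa>2$, let $\hat r$ be the number of singular values of $\hat{\mathbf C}/\sqrt{NT}$ that exceed $\delta_0$. Let $\hat{\mathbf F}$ be $\sqrt T$ times the corresponding right singular vectors, and let $\hat{\boldsymbol\Lambda}=\hat{\mathbf C}\hat{\mathbf F}/T$.

## 3 Asymptotic properties

### 3.1 Rate of convergence

**Assumption 1** (Sampling). The $X_{it}$ are independent and satisfy (2.1) with $r_0\le r$.

**Assumption 2** (Separation). Whenever $0<\eta\le1/K$ and $|c-c'|>K\eta$, we have $H^2(P,Q)\ge b\eta^\kappa$ for all $P\in\operatorname{conv}\mathcal P(c,\eta)$ and $Q\in\operatorname{conv}\mathcal P(c',\eta)$.

Convex hulls appear because randomly heterogeneous cells are indistinguishable from cells that share a mixture distribution. The class $\mathcal P$ itself need not be convex.

**Theorem 3.1.** *Under Assumption 2, tests satisfying (2.2) exist. Take any such tests and an admissible $p$. There are tuning constants and $C,\gamma>0$, depending only on $r,p,\kappa,b,K$, such that under Assumption 1*
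$$P\big(\|\hat{\mathbf C}-\mathbf C_0\|_p>DL^{-1/\kappa}\big)\le C\exp(-U^\gamma).$$
*The numbers of arithmetic operations and test evaluations are polynomial in $NT$.*

Normalize $\mathbf F_0'\mathbf F_0/T=\mathbb I_{r_0}$. The strength of the weakest factor is $\sigma$, the smallest nonzero singular value of $\mathbf C_0/\sqrt{NT}$.

**Corollary 3.1.** *Let $\kappa>2$ and $\sigma>2DL^{-1/\kappa}$. On the event $\|\hat{\mathbf C}-\mathbf C_0\|_2\le DL^{-1/\kappa}$, we have $\hat r=r_0$ and, in Frobenius norm,*
$$T^{-1/2}\big\|(\mathbb I_T-\hat{\mathbf F}\hat{\mathbf F}'/T)\mathbf F_0\big\|_F\le2DL^{-1/\kappa}/\sigma .$$

**Remark 3.1.** For $\kappa\le2$, the $\ell_p$ bound shows that every fixed quantile of the cellwise errors is $O(L^{-1/\kappa})$. Assumption 2 persists when $\kappa$ is increased, so root mean square error $O(L^{-1/2+\epsilon})$ is also attainable for each $\epsilon>0$. A root mean square rate faster than $L^{-1/2}$ is impossible in general, because a rank-two model lets one series, or one period, take arbitrary values.

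### 3.2 Optimality

Say that the *panel rate* $L^{-1/\kappa}$ is attainable if, for some estimator and some $D$, the probability in Theorem 3.1 tends to zero as $L\to\infty$, uniformly under Assumption 1. Say that the *one-sample rate* $n^{-1/\kappa}$ is attainable if some estimator of $\Gamma(P)$ from $n$ i.i.d. draws has error $O_p(n^{-1/\kappa})$, uniformly in $P\in\mathcal P$.

**Theorem 3.2.** *Let $\mathcal P$ be convex. Fix $r\ge1$, $\kappa>0$ and an admissible $p$. If some level set $\{P:\Gamma(P)=c\}$ is not convex, no estimator of $\mathbf C_0$ is uniformly consistent in $\|\cdot\|_p$. If all level sets are convex, the following are equivalent.*

- *(a) The one-sample rate $n^{-1/\kappa}$ is attainable.*
- *(b) For some $C$, $|\Gamma(P)-\Gamma(Q)|^\kappa\le CH^2(P,Q)$ for all $P,Q\in\mathcal P$.*
- *(c) The panel rate $L^{-1/\kappa}$ is attainable.*
- *(d) The panel rate $L^{-1/\kappa}$ is attained by the lifting algorithm, for a suitable family of tests.*

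**Remark 3.2.** The variance and expected shortfall have nonconvex level sets on rich convex classes (Gneiting, 2011). Factor models for them therefore need further restrictions on the cells. The equivalence of (a) and (b) is essentially that of Donoho and Liu (1991), and we prove it for completeness.

### 3.3 Modal factors

Now let $X_{it}=\boldsymbol\lambda_{0i}'\mathbf f_{0t}+e_{it}$, with $|\boldsymbol\lambda_{0i}'\mathbf f_{0t}|\le1$ and $r_0\le r$.

**Assumption 3** (Error density). For a known integer $\beta\ge3$ and known $\bar g,\underline g>0$, each $e_{it}$ has a $C^\beta$ density $g$ with
$$\max_{0\le v\le\beta}\|g^{(v)}\|_\infty\le\bar g,\qquad g(0)-g(u)\ge\underline g\min\{u^2,1\}.$$

**Assumption 4** (Weak dependence). For some constant $A_0$ and every bounded, square integrable $\varphi$,
$$E\big\|\big(\varphi(e_{it})-E\varphi(e_{it})\big)_{i,t}\big\|_{\rm op}\le A_0\big(L^{-1/2}\|\varphi\|_{L^2}+L^{-3/4}\|\varphi\|_\infty\big).$$

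The density condition of Sun and Tu (2024, Assumption 3) implies Assumption 3 with $\beta=3$ for some constants. The errors may be skewed and multimodal.

Assumption 4 holds for independent errors with bounded densities. It also holds for $e_{it}=\zeta_{it}+\xi_{it}$, where $\zeta$ is a Gaussian array whose $NT\times NT$ covariance matrix has bounded eigenvalues. Here the $\xi_{it}$ are independent of each other and of $\zeta$, and their densities are uniformly bounded, with derivatives uniformly bounded in $L^2$. Cross-sectional dependence, which Sun and Tu leave open, is thus allowed. We do not claim that Assumption 4 contains their mixing condition.

**Theorem 3.3.** *Let Assumption 3 hold and put $\kappa=(2\beta+1)/(\beta-1)$, so that $1/\kappa=2/7$ for $\beta=3$.*

- *(a) For independent errors, Theorem 3.1 and Corollary 3.1 hold with $p=2$ and explicit kernel tests.*
- *(b) Under Assumption 4, for each $\epsilon>0$ there are a constant $D$ and a polynomial-time estimator with $P(\|\hat{\mathbf C}-\mathbf C_0\|_2>DL^{-1/\kappa})\le\epsilon$.*

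*Suppose also that the standard normal density satisfies Assumption 3 with $\bar g/2$ and $2\underline g$.*

- *(c) There is $c_0>0$ such that, for large $L$, every estimator has $\|\hat{\mathbf C}-\mathbf C_0\|_2\ge c_0L^{-1/\kappa}$ with probability at least $1/7$ in some model with independent errors and one strong factor.*
- *(d) If $\sigma_{NT}=o((NT)^{-1/(2\kappa)})$, the two worst-case error probabilities of any test of $r_0=0$ against $r_0=1$, $\sigma\ge\sigma_{NT}$ sum to at least $1-o(1)$, even for independent errors.*

**Remark 3.3.** Take $\beta=3$, $N\asymp T$, and one factor with $\sum_i\lambda_{0i}^2\asymp N^\vartheta$. By (a) and (d), the factor can be found in polynomial time if $\vartheta>3/7$, and can be undetectable if $\vartheta<3/7$.

## 4 Conclusions

For independent heterogeneous cells from a convex class, factor analysis rests on convex level sets, and a loss function is unnecessary. When the level sets are convex, every power rate available in the one-sample problem carries over to the panel, in polynomial time and in the errors specified above. The modal rate $L^{-2/7}$ is the price of estimating a mode, and the latent structure adds nothing to its order.

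The algorithm establishes tractability, but its constants are too large for applied use and depend on the class $\mathcal P$. Practical and adaptive versions, limit distributions, growing rank, and dependence for general functionals remain open.

## Appendix

The letter $C$ denotes constants that do not depend on $N$ or $T$. Define the max-norm
$$\|A\|_M=\min\{\max_i|u_i|\max_t|w_t|:A_{it}=u_i'w_t\}.$$
We use the following standard facts.

- **(F1)** $\|A_1\circ A_2\|_M\le\|A_1\|_M\|A_2\|_M$ and $\|A\circ W\|_{\rm op}\le\|A\|_M\|W\|_{\rm op}$. A $q$-block 0–1 matrix has $\|A\|_M\le q$. If $|A_{it}|\le W_{it}$ for all $i,t$, then $\|A\|_{\rm op}\le\|W\|_{\rm op}$.
- **(F2)** Grothendieck's inequality: $\langle W,A\rangle\le2\|A\|_M\max\langle W,xy'\rangle$, where the maximum is over sign vectors $x,y$.
- **(F3)** A matrix with independent centred entries in $[-1,1]$ has $\|\cdot\|_{\rm op}\le C_1L^{-1/2}$ with probability at least $1-2e^{-U}$, where $C_1$ is absolute (Vershynin, 2018, Theorem 4.4.5).
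- **(F4)** Every finite family of vectors contains a basis of its span in which all members have coordinates in $[-1,1]$. To see this, take a basis of maximal volume and apply Cramer's rule.

## A Proof of Theorem 3.1

**Lemma A.1.** *Let $\rho\le1/32$, and let $\mathcal Q_1,\mathcal Q_2$ be convex sets with $H^2(P,Q)\ge32\rho$ on $\mathcal Q_1\times\mathcal Q_2$. There is $\phi$ with $|\phi|\le1/2$ such that $E\phi\ge\rho+E\phi^2$ on $\mathcal Q_1$ and $-E\phi\ge\rho+E\phi^2$ on $\mathcal Q_2$.*

**Proof.** If one set is empty, a constant $\pm1/2$ works. Otherwise consider
$$E_P(\psi-\psi^2)-E_Q(\psi+\psi^2)$$
on the weak-$*$ compact ball $\|\psi\|_\infty\le1/2$. It is concave and upper semicontinuous in $\psi$, and affine in $(P,Q)$. At $\psi=(P-Q)/\{2(P+Q)\}$ it equals $\frac14\int(P-Q)^2/(P+Q)\ge8\rho$. By the Kneser–Fan minimax theorem, a single $\psi$ satisfies $z_1-z_2\ge8\rho$, where
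$$z_1=\inf_{\mathcal Q_1}E(\psi-\psi^2),\qquad z_2=\sup_{\mathcal Q_2}E(\psi+\psi^2).$$
Both lie in $[-1/4,1/4]$. Put $\chi=\psi-(z_1+z_2)/2$. On $\mathcal Q_1$ we have $1\ge E\chi\ge4\rho+E\psi^2$, and hence
$$E\chi^2\le E\psi^2+(E\chi)^2\le2E\chi-4\rho .$$
The same holds for $-\chi$ on $\mathcal Q_2$. Take $\phi=\chi/2$. ∎

### A.1 The filter

Let $B$ be a set of cells with $\|B-\pi\mathbf 1\|_{\rm op}\le C_1L^{-1/2}$, where $0<\pi\le1$. Let $\phi_{it}\in[-1/2,1/2]$, $(i,t)\in B$, be independent, and let $0<\rho\le1/32$. Put
$$n=L\rho,\qquad \Phi=L\phi,\qquad V=L(\rho+\phi^2),\qquad \bar V=EV,$$
so that $n\le\bar V\le L$ on $B$. Suppose there are unknown, nonrandom $q$-block sets $Z^+$ and $Z^-$ with
$$E\Phi\ge\bar V\ \text{ on }Z^+\cap B,\qquad E\Phi\le-\bar V\ \text{ on }Z^-\cap B. \tag{A.1}$$

Fix an integer $1/\gamma\ge28$ and a large constant $A_\gamma$ depending only on $\gamma$. If $n^\gamma<A_\gamma q^2$, the filter $\mathcal Z$ consists of all matrices with entries in $[0,1]$.

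Otherwise put $a=n^{2\gamma-1}$. Let $\mathcal B$ be the convex symmetric set of matrices $(u_i'w_t)$ with
$$\frac1N\sum_i|u_i|^2\le1,\qquad\frac1T\sum_t|w_t|^2\le1,\qquad|u_i|^2,\ |w_t|^2\le\frac1a,$$
and let $\|W\|_\star=\sup_{Y\in\mathcal B}\langle W,Y\rangle$. Taking tensor products of the vectors shows that $A\circ\mathcal B\subset\|A\|_M\mathcal B$.

The construction runs through *levels* $d\in[n,L]$, with parameters
$$\omega=d^\gamma,\qquad\tau=\omega^2\sqrt d,\qquad\epsilon=\omega^7/\sqrt d .$$
To *sample* a set is to read each of its cells independently with probability $\omega^{-2}$. The matrices $\hat\Phi$ and $\hat V$ equal $\omega^2\Phi$ and $\omega^2V$ on the cells just read, and are zero elsewhere.

Start with $d=L$, an active set $S=B$ and an empty reserve. A *round* has three parts.

1. *Test.* Sample $S$. Record the following constraint on $Z$: there is $W$ with $\|W\|_\star\le q\tau$ and $Z\circ\hat\Phi+W\ge0$.

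2. *Cover.* With the same sample, let
$$\mathcal D=\{Y\in q^2\mathcal B:\ Y\ge0,\ \langle Y,\hat V\rangle\le3q^2\tau\},\qquad\theta=\epsilon/|S|.$$
Find $\bar Y\in\mathcal D$ such that, with entrywise division,
$$\langle Y/(\theta+\bar Y),S\rangle\le2|S|\quad\text{for all }Y\in\mathcal D. \tag{A.2}$$
Let $O$ consist of the unread cells of $S$ with $\bar Y\ge\theta$.

3. *Split.* Sample $O$. Call a row or column heavy if the new $\hat V$ has average greater than $d/\omega^2$ along it. The unread cells of $O$ that lie in a heavy row or column form the new $S$. The other unread cells of $O$ join the reserve.

A matrix $\bar Y$ satisfying (A.2) exists. Indeed, the first-order condition for maximizing $\langle\log(\theta+Y),S\rangle$ over $\mathcal D$ gives (A.2) with $|S|$ in place of $2|S|$.

At a level $d>n$, perform rounds while $|S|>\epsilon^2$, but at most $1/\gamma$ of them. Then discard $S$, make the reserve the active set, empty the reserve, and move to level $\max\{d/\omega,n\}$. At level $n$, perform the test once and stop.

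The filter $\mathcal Z$ consists of all $Z$ with $0\le Z\le\mathbf 1$ and $\|Z\|_M\le q$ that satisfy every recorded constraint.

**Lemma A.2.** *With probability at least $1-CU^3\exp(-U^{2\gamma})$, we have $Z^+\in\mathcal Z$ and*
$$\|Z\circ Z^-\|_{\rm op}\le C\pi^{-1}q^{1/\gamma}n^{7\gamma-1/2}\qquad\text{for all }Z\in\mathcal Z .$$
*The constant $C$ depends only on $\gamma$.*

**Proof.** If $n^\gamma<A_\gamma q^2$, the right side is at least one for large $C$, and there is nothing to prove. Otherwise $\omega\ge n^\gamma\ge A_\gamma q^2$ at every level. By choosing $A_\gamma$ large, we may assume that $\omega$ exceeds any fixed multiple of $q^2$, $1/\gamma$ and $\log^3(2e/a)$.

Every decision depends only on the sampling draws and the cells already read. Given the past, the unread cells are therefore independent, with their original laws.

For a set $I$ of rows put $a_I=\max\{a,\#I/N\}$, and for a set $J$ of columns put $a_J=\max\{a,\#J/T\}$. Say that $S$ has *load* at most $d$ if
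$$\langle S\circ\bar V,\ I\times[T]\rangle\le d\,a_I,\qquad\langle S\circ\bar V,\ [N]\times J\rangle\le d\,a_J\qquad\text{for all }I,J .$$

*Step 1: sampling error.* Suppose that $S$ has load at most $d$. We claim that, outside an event of probability $2U^2e^{-aU}$, the test sample satisfies
$$\|\hat\Phi-S\circ E\Phi\|_\star\le\tau,\qquad\|\hat V-S\circ\bar V\|_\star\le\tau. \tag{A.3}$$

Either difference equals $L\omega^2\xi$, where the $\xi_{it}$ are independent, centred and bounded by one. Their total variance on $I\times J$ is at most $\omega^{-2}Ud\min\{a_I,a_J\}$.

Put $x=3U\max\{a_I,a_J\}\log(2e/a)$. For given cardinalities, there are at most $e^{2x/3}$ choices of $I$, $J$ and signs on their elements. Apply Bernstein's inequality and a union bound. Outside probability $U^2e^{-aU}$, every sum of the $\xi_{it}$ over a rectangle $I\times J$, with row and column signs, is at most
$$\sqrt{2\omega^{-2}Ud\min\{a_I,a_J\}\,x}+x\le CU\omega^{-1}\sqrt{d\,a_Ia_J}\,\log(2e/a).$$
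Here we used $\max\{a_I,a_J\}\le\sqrt{a_Ia_J/a}$ and $1/a\le d/\omega^2$.

Now take $Y=(u_i'w_t)\in\mathcal B$ and decompose it dyadically, in the manner of Bilu and Linial (2006). Let $I_0=\{i:|u_i|^2\le2\}$ and $I_k=\{i:2^k<|u_i|^2\le2^{k+1}\}$ for $k\ge1$. Define $J_l$ likewise. Nonempty classes have $a_{I_k}\le2^{-k}$ and $a_{J_l}\le2^{-l}$. By (F2), each block $I_k\times J_l$ contributes at most $CU\omega^{-1}\sqrt d\log(2e/a)$ to $\sum\xi_{it}Y_{it}$. There are at most $C\log^2(2e/a)$ blocks. Multiplying by $L\omega^2/(NT)$ gives $C\omega\sqrt d\log^3(2e/a)\le\tau$, which proves (A.3).

*Step 2: the load falls.* We show by induction that the active set at level $d$ has load at most $d$. This is true initially because $\bar V\le L$.

Consider a round. By (A.3), $\langle\bar Y,S\circ\bar V\rangle\le4q^2\tau$, so
$$\langle O,\bar V\rangle\le4q^2\tau/\theta\le|S|\,d/\omega^4 .$$

A sum $\Sigma$ of independent $[0,1]$-valued variables satisfies each of $\Sigma\le2E\Sigma+x$ and $E\Sigma\le2\Sigma+2x$ with probability at least $1-e^{-x}$. Apply this to the splitting sample. The first inequality, with $x=U$, gives $\langle\hat V,\mathbf 1\rangle\le2|S|d/\omega^4+\omega^2$. By Markov's inequality, the heavy rows and columns then cover a fraction of cells at most
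$$4|S|/\omega^2+2\omega^4/d\le|S|/\omega,$$
where we used $|S|>\omega^{14}/d$. Hence $|S|\le\epsilon^2$ after at most $1/\gamma$ rounds. The new active set lies within the old one, so its load is at most $d$.

Use the second inequality with $x=2Ua_I\log(e/a)$, and a union bound over $I$. Outside probability $Ue^{-aU}$,
$$\langle O\circ\bar V,\ I\times[T]\rangle\le2\langle\hat V,\ I\times[T]\rangle+4\omega^2a_I\log(e/a)\qquad\text{for all }I .$$
If $I$ contains no heavy row, the right side is at most $3a_Id/\omega^2$, since $\omega^5\le d$. The same holds for columns. Thus each round adds to the reserve a set of load at most $3d/\omega^2$. The final reserve has load at most $3d/(\gamma\omega^2)\le d/\omega$, which completes the induction.

By (F3), each sample $S'$ of a set $S''$ also satisfies
$$\|S'-\omega^{-2}S''\|_{\rm op}\le C_1L^{-1/2} \tag{A.4}$$
outside probability $2e^{-U}$. There are at most $C\log L$ samples, and $aU\ge U^{2\gamma}$. All these events therefore hold together with the stated probability. We work on their intersection.

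*Step 3: the truth is accepted.* In each constraint take $W=-Z^+\circ(\hat\Phi-S\circ E\Phi)$. Then $\|W\|_\star\le q\tau$ by (A.3), and $Z^+\circ\hat\Phi+W\ge0$ by (A.1).

*Step 4: accepted matrices nearly vanish on $Z^-$.* Let $Z\in\mathcal Z$. Let $x,y$ be nonnegative vectors with mean squares at most one and entries at most $a^{-1/2}$. Put $Y=Z\circ Z^-\circ xy'$, which lies in $q^2\mathcal B$.

Pairing a recorded constraint with the nonnegative matrix $Z^-\circ xy'$ gives $\langle Y,\hat\Phi\rangle\ge-q^2\tau$. By (A.1) and (A.3),
$$\langle Y,S\circ\bar V\rangle\le2q^2\tau. \tag{A.5}$$
Another use of (A.3) shows that $Y\in\mathcal D$ in every round.

Every cell of $B$ belongs to a set of one of the following four kinds. We bound the inner product of $Y$ with each.

- The cells of $S$ with $\bar Y<\theta$ in some round: at most $4\theta|S|=4\epsilon$, by (A.2).
- A sample drawn in some round: at most $\omega^{-2}\langle Y,B\rangle+C_1q^2L^{-1/2}\le\omega^{-2}\langle Y,B\rangle+\epsilon$, by (A.4) and (F1).
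- A discarded active set: at most $\|Y\|_2|S|^{1/2}\le\epsilon$.
- The active set at level $n$: at most $2q^2\tau/n\le\epsilon$, by (A.5) and $\bar V\ge n$.

Except possibly at the last move, $\omega^{-2}$ and $\epsilon$ at least double from one level to the next. Their sums over levels are thus at most $3n^{-2\gamma}$ and $3n^{7\gamma-1/2}$. Therefore
$$\langle Y,B\rangle\le\tfrac12\langle Y,B\rangle+Cn^{7\gamma-1/2}.$$
The assumption on $B$ now gives
$$\pi\langle Y,\mathbf 1\rangle\le\langle Y,B\rangle+C_1q^2L^{-1/2}\le Cn^{7\gamma-1/2}.$$

Finally, $Z\circ Z^-$ has entries in $[0,1]$, so its norm is attained at nonnegative $x,y$ with mean square one. Deleting their entries above $a^{-1/2}$ lowers $\langle Z\circ Z^-,xy'\rangle$ by at most $2\sqrt a=2n^{\gamma-1/2}$. The lemma follows. ∎

### A.2 One stage halves the error

**Lemma A.3.** *Let $\operatorname{rank}G\le r$ and $\|G-\mathbf C_0\|_p\le\delta_j$. For each $s$ there is a $q_s$-block array $\ell^s$, with values in $\{-m,\dots,m\}\cup\{*\}$, such that*
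$$|\mathbf C_{0,it}-G_{it}-\ell^s_{it}\eta_s|\le\eta_s\quad\text{whenever }\ell^s_{it}\ne*.$$
*Moreover $\sum_s2^{sp}|\{\ell^s=*\}|\le C_2$, where $C_2$ depends only on $r$ and $p$.*

**Proof.** Scale each nonzero column of $\mathbf C_0-G$ to have mean $p$-th absolute power one, and apply (F4). This gives $\mathbf C_{0,it}-G_{it}=\delta_ju_i'w_t$ with $u_i,w_t\in\mathbb R^{2r}$ and
$$\frac1N\sum_i|u_i|_\infty^p\le2r,\qquad\frac1T\sum_t|w_t|_\infty^p\le1 .$$
Let $x_i$ and $y_t$ be the least members of $\{1,2,4,\dots\}$ that are at least $|u_i|_\infty$ and $|w_t|_\infty$. Round $u_i/x_i$ and $w_t/y_t$ towards zero on the grid of mesh $1/(4m)$, obtaining $\bar u_i$ and $\bar w_t$.

If $x_iy_t>2^s$, put $\ell^s_{it}=*$. Otherwise let $\ell^s_{it}$ be the integer nearest to $\delta_jx_iy_t\bar u_i'\bar w_t/\eta_s$. Its absolute value is at most $m$, and each of the two roundings costs at most $\eta_s/2$. Group the rows with $x_i\le2^s$ by $(x_i,\bar u_i)$ and put the rest in one group. Doing the same for columns shows that $\ell^s$ is $q_s$-block. Lastly,
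$$\sum_s2^{sp}|\{\ell^s=*\}|\le\frac{\|xy'\|_p^p}{2^p-1}\le\frac{(1+2^{p+1}r)(1+2^p)}{2^p-1}.\qquad∎$$

**Lemma A.4.** *The output $G^{\rm new}$ of Step 5 satisfies $\|G^{\rm new}-\mathbf C_0\|_2\le2\sqrt{2r}\,\|\tilde{\mathbf C}-\mathbf C_0\|_{\rm op}$ if $p=2$, and $\|G^{\rm new}-\mathbf C_0\|_p^p\le(r+2)\|\tilde{\mathbf C}-\mathbf C_0\|_p^p$ if $p<1$.*

**Proof.** For $p=2$, the fit is a best rank-$r$ approximation in spectral norm, and $G^{\rm new}-\mathbf C_0$ has rank at most $2r$.

For $p<1$ we use the argument of Chierichetti et al. (2017). Let $z_t>0$ bound the $\ell_p$ quasi-norm of column $t$ of $\tilde{\mathbf C}-\mathbf C_0$. Apply (F4) to the columns of $\mathbf C_0$ divided by $z_t$. Column $t$ of $\mathbf C_0$ is then a combination of at most $r$ fixed columns $t'$, with coefficients bounded by $z_t/z_{t'}$. The same combination of columns of $\tilde{\mathbf C}$ fits column $t$ of $\tilde{\mathbf C}$ with $p$-th power error at most $(r+1)z_t^p$. Sum over $t$, let each $z_t$ decrease to the quasi-norm it bounds, and use subadditivity of $\|\cdot\|_p^p$. ∎

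Fix $A>0$ and $\nu$ with $\nu\kappa>\min\{p,1\}$. Call the filter $\mathcal Z_s^{kl}$ of stage $j$ *good* if it contains $\{\ell^s=k\}$ and all its members satisfy
$$\|Z\circ\{\ell^s=l\}\|_{\rm op}\le A(j+s)^A(L\eta_s^\kappa)^{-\nu}. \tag{A.6}$$

**Lemma A.5.** *There is $\alpha$, depending only on $r,p,K$, with the following property. For any such $A,\nu$, all sufficiently large $D$ and every $j$, if $\|G-\mathbf C_0\|_p\le\delta_j$ and all filters of stage $j$ are good, then $\|G^{\rm new}-\mathbf C_0\|_p\le\delta_{j-1}$.*

**Proof.** The matrices $\{\ell^s=k\}$ are feasible in Step 3. Each unlabelled cell lowers the objective by more than $1/2$ from its ceiling $NT$. So there are at most twice as many unlabelled cells as cells with $\ell^s=*$. Let $\Omega_s$ be the union of these two sets of cells. Then $\sum_s2^{sp}|\Omega_s|\le3C_2$.

Let $\Delta_s$ be the set of remaining cells whose label differs from $\ell^s$ by more than $K$. A chosen label $k$ has $Z^k_{it}\ge1/\{2(2m+1)\}$. Hence
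$$\Delta_s\le2(2m+1)\sum_{|k-l|>K}Z^k\circ\{\ell^s=l\}.$$
Since $L\eta_s^\kappa=(\alpha D2^{j+s})^\kappa$, (A.6) and (F1) give
$$\sum_s2^{s\min\{p,1\}}\|\Delta_s\|_{\rm op}\le1 \tag{A.7}$$
for large $D$, uniformly in $j$.

For a given cell, let $s^*\le\bar s+1$ be the least scale such that the cell avoids $\Omega_s\cup\Delta_s$ for all $s^*\le s\le\bar s$. Its intervals at scales $s\ge s^*$ all contain $\mathbf C_{0,it}$. Thus $\tilde{\mathbf C}_{it}$ lies in the interval of scale $s^*$, whose length is at most $2(K+1)\eta_{s^*}$. Consequently,
$$|\tilde{\mathbf C}_{it}-\mathbf C_{0,it}|\le4(K+1)\alpha\delta_j\big(1+\max_s2^s\Omega_{s,it}+\max_s2^s\Delta_{s,it}\big).$$

The second term in the bracket has $\|\cdot\|_p^p\le3C_2$. By (A.7), the third has $\|\cdot\|_{\rm op}\le1$ if $p=2$. If $p<1$ it has $\|\cdot\|_p^p\le1$, because $|\Delta_s|\le\|\Delta_s\|_{\rm op}$. Lemma A.4 and (F1) now give $\|G^{\rm new}-\mathbf C_0\|_p\le C_3\alpha\delta_j$, where $C_3$ depends only on $r,p,K$. Take $\alpha\le1/(2C_3)$. ∎

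**Proof of Theorem 3.1.** Lemma A.1 supplies the tests. Choose $\alpha$ as in Lemma A.5, and choose $\gamma$ so small that $\nu=1/2-7\gamma$ satisfies $\nu\kappa>\min\{p,1\}$.

By (F3), every $B_j$ satisfies $\|B_j-\pi_j\mathbf 1\|_{\rm op}\le C_1L^{-1/2}$ outside probability $2\bar je^{-U}$. Condition on such an assignment. Initially $\|G-\mathbf C_0\|_p\le1\le\delta_{\bar j}$.

At stage $j$, condition also on the earlier stages, and suppose that $\|G-\mathbf C_0\|_p\le\delta_j$. Then $G$ and the arrays $\ell^s$ are fixed, and the observations in $B_j$ are still independent. By (2.2), condition (A.1) holds with $Z^+=\{\ell^s=k\}$ and $Z^-=\{\ell^s=l\}$. Lemma A.2 shows that each filter is good outside probability $CU^3\exp(-U^{2\gamma})$, with an $A$ that does not depend on $D$. There are $O(\log^2(2L))$ filters in all. Lemma A.5 and induction prove the bound.

It remains to bound the running time. Step 3 and the cover step maximize concave functions over semidefinite representable sets of polynomial size. These sets are polynomially bounded. They also contain balls of inverse-polynomial radius, centred at suitably small positive constant matrices. The ellipsoid method therefore finds feasible points with any inverse-polynomial optimality gap in polynomial time (Grötschel, Lovász and Schrijver, 1988). This accuracy suffices for (A.2), which has a factor two to spare, because the cover objective has polynomially bounded second derivatives.

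For $p<1$, Step 5 enumerates linearly independent sets of at most $r$ columns. Each $\ell_p$ regression objective is concave on the cells of a hyperplane arrangement. It is therefore minimized at one of $O(N^r)$ vertices. ∎

**Proof of Corollary 3.1.** Weyl's inequality gives $\hat r=r_0$. The rank-$r_0$ truncation of $\hat{\mathbf C}$ is within $2\delta_0$ of $\mathbf C_0$ in $\|\cdot\|_2$. Multiply their difference on the right by $\mathbb I_T-\hat{\mathbf F}\hat{\mathbf F}'/T$, and use that $\boldsymbol\Lambda_0$ has smallest singular value $\sigma\sqrt N$. ∎

## B Proof of Theorem 3.2

**Lemma B.1.** *Let $P\in\operatorname{conv}\mathcal P(c,0)$ and $Q\in\operatorname{conv}\mathcal P(c',0)$ satisfy $H^2(P,Q)\le1/(4L)$. Every estimator has $\|\hat{\mathbf C}-\mathbf C_0\|_p\ge8^{-1/p}|c-c'|/2$ with probability at least $1/7$ in some model with independent cells and $r_0\le1$.*

**Proof.** By symmetry take $L=N$. Give each column the value $c$ or $c'$ by an independent fair coin. Give each cell an independently drawn mixture component of the corresponding $P$ or $Q$.

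A column then has law $P^N$ or $Q^N$, and these are within $1/2$ in total variation. Each cell is therefore estimated with error at least $|c-c'|/2$ with probability at least $1/4$. The fraction of such cells has mean at least $1/4$, so it is at least $1/8$ with probability at least $1/7$. ∎

**Proof of Theorem 3.2.** If the level set of $c$ is not convex, some $P\in\operatorname{conv}\mathcal P(c,0)$ has $\Gamma(P)=c'\ne c$. Lemma B.1 with $Q=P$ rules out uniform consistency.

Suppose now that all level sets are convex.

*(a) or (c) implies (b).* Under either condition, for all large $n$, $H^2(P,Q)\le1/(4n)$ forces $|\Gamma(P)-\Gamma(Q)|\le Cn^{-1/\kappa}$. Under (c) this is Lemma B.1 with $N=T=n$. Under (a) it holds because $P^n$ and $Q^n$ are within $1/2$ in total variation. Taking $n$ as large as possible gives (b) for small $H$. Boundedness of $\Gamma$ gives the rest.

*(b) implies (d), and hence (c).* Along any segment in $\mathcal P$, the functional $\Gamma$ is continuous and its level sets are intervals. By the intermediate value theorem it stays between its endpoint values. Thus preimages of intervals are convex, and Assumption 2 holds with $K=3$. Apply Theorem 3.1.

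*(b) implies (a).* Let $\eta_j=2^jn^{-1/\kappa}\le1$. Apply Lemma A.1 to $\{\Gamma\le z\}$ and $\{\Gamma\ge z+\eta_j\}$. Since $e^u\le1+u+u^2$ for $|u|\le1$, the sign of $\sum_i\phi(X_i)$ distinguishes these classes with error at most $\exp(-2^{j\kappa}/C)$.

Start from $[-2\eta_j,2\eta_j]$ with $\eta_j\in(1/2,1]$. Given an interval $[z_0,z_0+4\eta_j]$ with $z_0\in\eta_j\mathbb Z$, run the tests at $z=z_0+\eta_j$ and $z=z_0+2\eta_j$. Keep the left half if the first test chooses the lower class. Otherwise keep the middle half if the second does, and the right half if neither does. Continue down to $j=0$ and output the midpoint.

While the interval contains $\Gamma(P)$, only ten different tests can occur at index $j$. The final error therefore exceeds $2\eta_j$ with probability at most $10\sum_{i\ge j}\exp(-2^{i\kappa}/C)$. ∎

**Verification of Example 2.1.** Let $c<c'$, and let $P,Q$ belong to the two convex hulls in Assumption 2.

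For (a), take $K=3$. Hölder's inequality and $\kappa\ge2$ give
$$\eta\le\int|x||P-Q|\le C\Big(\int\frac{(P-Q)^2}{P+Q}\Big)^{1/\kappa}\le CH^{2/\kappa}.$$

For (b), take $K=4$. The two probabilities of $\{X\le c+2\eta\}$ differ by at least $2b_0\eta^\theta$, and total variation is at most $H$.

For (c), take $K$ large and $\psi=1\{|x-c|\le\eta\}-1\{|x-c'|\le\eta\}$. Then $E_P\psi-E_Q\psi\ge\eta^{1+\theta}$, and both second moments are at most $4\bar g\eta$. Now use
$$(E_P\psi-E_Q\psi)^2\le2H^2(P,Q)\,(E_P\psi^2+E_Q\psi^2). \tag{B.1}$$

For (d), take $K=3$. The event $\{X>c+\eta\}$ is $P$-null and has $Q$-probability at least $b_0\eta^\theta$. ∎

## C Proof of Theorem 3.3

**Part (a).** Let $\mathcal P$ consist of the densities of Assumption 3 shifted by at most one. Let $\mathcal K$ be a real Schwartz function whose Fourier transform is supported in $[-1,1]$ and equals one near zero. It integrates to one and all its higher moments vanish. Write $\mathcal K_h=h^{-1}\mathcal K(\cdot/h)$.

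Choose $K\ge2$ with $K^2\ge4\bar g/\underline g$, and put $\Delta=\min\{|c-c'|,1\}\ge K\eta$. For $P\in\mathcal P(c,\eta)$,
$$P(c)-P(c')\ge\underline g\Delta^2/4-\bar g\eta^2/2\ge\underline g\Delta^2/8 .$$
For $h\le1$, Taylor's theorem bounds both the smoothing bias $\int\mathcal K_h(x-z)P(x)\,dx-P(z)$ and its derivative in $z$ by $Ch^{\beta-1}$. Smoothing thus changes $P(c)-P(c')$ by at most $C\Delta h^{\beta-1}$.

Take $h=(c_1\Delta)^{1/(\beta-1)}$ with $c_1$ small, and set
$$\psi(x)=\frac{16}{\underline g\Delta^2}\{\mathcal K_h(x-c)-\mathcal K_h(x-c')\}.$$
Then $E\psi\ge1$ on $\mathcal P(c,\eta)$ and $E\psi\le-1$ on $\mathcal P(c',\eta)$. Moreover,
$$\|\psi\|_{L^2}^2\le C\Delta^{-2}h^{-3}\le C\eta^{-\kappa},\qquad\|\psi\|_\infty\le C\Delta^{-1}h^{-2}\le C\eta^{-3\kappa/4}. \tag{C.1}$$
Since $E\psi^2\le\bar g\|\psi\|_{L^2}^2$, inequality (B.1) gives Assumption 2. For small $c_2$ and $b$, the tests $\phi=c_2\eta^\kappa\psi$ satisfy (2.2). As $\kappa>2$, the choice $p=2$ is admissible.

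**Part (b).** Use all cells at every stage, and change the filter. For given $j,s,k,l$, write $\eta=\eta_s$ and $q=q_s$. Let $\psi$ be the function above with $c=0$ and $c'=(l-k)\eta$. For a constant $R$, put
$$\Psi_{it}=\psi(X_{it}-G_{it}-k\eta),\qquad\tau=R(j+s)^3q^2(L\eta^\kappa)^{-1/2}.$$
The new filter consists of all $0\le Z\le\mathbf 1$ with $\|Z\|_M\le q$ such that $Z\circ\Psi+W\ge0$ for some $W$ with $\|W\|_{\rm op}\le\tau$.

Suppose that $\|G-\mathbf C_0\|_2\le\delta_j$. Let $z=\mathbf C_0-G-k\eta\mathbf 1$, $\mu_{it}=\int\psi(u+z_{it})g_{it}(u)\,du$ and $\Xi=\Psi-\mu$. Then $\mu\ge1$ on $Z^+=\{\ell^s=k\}$, and $\mu\le-1$ on $Z^-=\{\ell^s=l\}$.

We first check that the filter is good whenever $\|Z^\pm\circ\Xi\|_{\rm op}\le\tau$. It contains $Z^+$, with $W=-Z^+\circ\Xi$. Every member satisfies
$$0\le Z\circ Z^-\le Z\circ Z^-\circ\Xi+Z^-\circ W,$$
so $\|Z\circ Z^-\|_{\rm op}\le2q\tau$ by (F1). This is (A.6) with $\nu=1/2$.

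We next bound $Z^\pm\circ\Xi$ by a quantity that does not involve $G$. The Fourier transform of $\psi$ is supported in $[-1/h,1/h]$. Bernstein's inequality for such functions gives $\|\psi^{(n)}\|\le h^{-n}\|\psi\|$ in both $L^2$ and $L^\infty$. Hence
$$\Xi_{it}=\sum_{n\ge0}\frac{z_{it}^n}{n!}\Xi^{(n)}_{it},\qquad\Xi^{(n)}_{it}=\psi^{(n)}(e_{it})-E\psi^{(n)}(e_{it}).$$
Each of $Z^\pm$ is a disjoint union of at most $q^2$ rectangles. On each rectangle, $z$ has rank at most $2r+1$ and entries bounded by $(2m+1)\eta$. By (F4), its max-norm there is at most $C\eta$. Therefore
$$\|Z^\pm\circ\Xi\|_{\rm op}\le q^2\sum_{n\ge0}\frac{(C\eta)^n}{n!}\|\Xi^{(n)}\|_{\rm op}.$$

We have $\eta/h\le C$ and $L\eta^\kappa\ge1$. By Assumption 4 and (C.1), the right side has expectation at most $Cq^2(L\eta^\kappa)^{-1/2}$. It exceeds $\tau$ with probability at most $C/\{R(j+s)^3\}$. The sum over all filters is at most $C/R$, where $C$ does not depend on $D$. Choose $R\ge C/\epsilon$, then choose $D$ by Lemma A.5 and iterate.

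*The examples after Assumption 4.* Independent centred entries with variances at most $v^2$ and absolute values at most $v_*$ give expected spectral norm at most $C(v\sqrt U+v_*\sqrt{\log 2U})$ (Bandeira and van Handel, 2016, Corollary 3.12 and Remark 3.13). This handles independent errors. Conditionally on $\zeta$, it also handles $\varphi(e_{it})-E[\varphi(e_{it})\mid\zeta]$.

The conditional mean is a $C\|\varphi\|_{L^2}$-Lipschitz function of $\zeta_{it}$. By Gaussian concentration, the bilinear forms of the centred conditional means in unit vectors are sub-Gaussian at scale $C\|\varphi\|_{L^2}$. A net argument bounds their expected spectral norm by $C\sqrt U\|\varphi\|_{L^2}$.

**Parts (c) and (d).** Let $g_0$ be the standard normal density. Let $w$ be a smooth odd function supported in $[-1,1]$, with $w'(0)>0$ and derivatives of orders $0,\dots,\beta$ bounded by $\bar g/2$. Put
$$P_\pm=g_0\pm h^\beta w(\cdot/h).$$
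For small $h$ these are densities that obey the derivative bounds, and they converge to $g_0$ in $C^2$. On a fixed neighbourhood of zero, $-P_\pm''\ge2\underline g$. Outside it, uniform convergence preserves the slack of $g_0$. So $P_\pm\in\mathcal P$, with modes $\pm c_h$ that tend to zero.

Since $P_+'(0)=h^{\beta-1}w'(0)$, we have $|c_h|\ge h^{\beta-1}w'(0)/\bar g$. Also
$$\chi^2:=\int(P_+-g_0)^2/g_0\le Ch^{2\beta+1},\qquad H^2(P_+,P_-)\le2\chi^2 .$$

For (c), let $h$ be a small multiple of $L^{-1/(2\beta+1)}$. Shift both densities by $1/2$ and apply Lemma B.1. All entries of $\mathbf C_0$ tend to $1/2$, so the single factor is strong.

For (d), choose $h$ with $h^{\beta-1}w'(0)/\bar g=\sigma_{NT}$, so that $\chi^4NT\to0$. Under the null, give every cell the density $g_0$. Under the alternative, draw independent uniform signs $x_i,y_t$, and give cell $(i,t)$ the density $P_+$ or $P_-$ according to the sign of $x_iy_t$. Then $\mathbf C_0=c_hxy'$ has strength at least $\sigma_{NT}$. With independent copies $\tilde x,\tilde y$, the second moment of the likelihood ratio is
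$$E\prod_{i,t}(1+\chi^2x_i\tilde x_iy_t\tilde y_t)\le E\exp\{\chi^4T(x'\tilde x)^2/2\}\le(1-\chi^4NT)^{-1/2}\to1 .$$
The total variation distance between the two laws therefore tends to zero. ∎

## References

Bai, J. and Ng, S. (2002). Determining the number of factors in approximate factor models. *Econometrica* 70.

Bandeira, A. S. and van Handel, R. (2016). Sharp nonasymptotic bounds on the norm of random matrices with independent entries. *Annals of Probability* 44.

Belloni, A., Chen, M., Madrid Padilla, O. H. and Wang, Z. (2023). High-dimensional latent panel quantile regression with an application to asset pricing. *Annals of Statistics* 51.

Bilu, Y. and Linial, N. (2006). Lifts, discrepancy and nearly optimal spectral gap. *Combinatorica* 26.

Birgé, L. (2006). Model selection via testing: an alternative to (penalized) maximum likelihood estimators. *Annales de l'Institut Henri Poincaré (B)* 42.

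Chamberlain, G. and Rothschild, M. (1983). Arbitrage, factor structure, and mean-variance analysis on large asset markets. *Econometrica* 51.

Chen, L., Dolado, J. J. and Gonzalo, J. (2021). Quantile factor models. *Econometrica* 89.

Cheng, Y. and Ge, R. (2018). Non-convex matrix completion against a semi-random adversary. *COLT*.

Chierichetti, F., Gollapudi, S., Kumar, R., Lattanzi, S., Panigrahy, R. and Woodruff, D. P. (2017). Algorithms for $\ell_p$ low-rank approximation. *ICML*.

Donoho, D. L. and Liu, R. C. (1991). Geometrizing rates of convergence, II. *Annals of Statistics* 19.

Gneiting, T. (2011). Making and evaluating point forecasts. *Journal of the American Statistical Association* 106.

Grötschel, M., Lovász, L. and Schrijver, A. (1988). *Geometric Algorithms and Combinatorial Optimization*. Springer.

Guédon, O. and Vershynin, R. (2016). Community detection in sparse networks via Grothendieck's inequality. *Probability Theory and Related Fields* 165.

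Heinrich, C. (2014). The mode functional is not elicitable. *Biometrika* 101.

Juditsky, A. and Nemirovski, A. (2020). Near-optimal recovery of linear and $N$-convex functions on unions of convex sets. *Information and Inference* 9.

Le Cam, L. (1973). Convergence of estimates under dimensionality restrictions. *Annals of Statistics* 1.

Liu, X. (2026). Approximate quantile factor models. arXiv:2610.33461.

Moitra, A., Perry, W. and Wein, A. S. (2016). How robust are reconstruction thresholds for community detection? *STOC*.

Noarov, G. and Roth, A. (2023). The scope of multicalibration: characterizing multicalibration via property elicitation. arXiv:2302.08507.

Osband, K. (1985). *Providing Incentives for Better Cost Forecasting*. Ph.D. thesis, University of California, Berkeley.

Pock, T., Cremers, D., Bischof, H. and Chambolle, A. (2010). Global solutions of variational models with convex regularization. *SIAM Journal on Imaging Sciences* 3.

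Sun, Z. and Tu, Y. (2024). Factors in fashion: factor analysis towards the mode. arXiv:2409.19287.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.
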